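# Modal Separators of Fixpoint Formulae over Small Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutually exclusive formulae of the modal $\mu$-calculus need not have a modal separator, but they always have one over trees with at most $N$ points. We determine its worst-case size, for one modality, the connectives $\wedge,\vee,\neg$, and size measured in nodes of the syntax tree. Over these trees, every fixed fixpoint formula has a modal equivalent of size at most $N^{(1/2+o(1))\log_2N}$. This is optimal, including the constant $1/2$, already for the property "some maximal path contains an even number of marked points". More generally, up to this factor, modal formulae are as succinct for bisimulation-invariant properties as Boolean formulae reading the bracket notation of the tree. We also show that over trees of height at most $h$ and Strahler number at most $s$, where $1\le s\le h$, the worst-case size for a fixed fixpoint formula is $(2h/s)^{\Theta(s)}$.

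## 1 Introduction

Let $\varphi,\varphi'$ be formulae of the modal $\mu$-calculus $\mu\mathsf{ML}$. A *modal separator* of $\varphi,\varphi'$ is a formula of basic modal logic $\mathsf{ML}$ that follows from $\varphi$ and contradicts $\varphi'$. Jung and Kołodziejski [12] show how to decide whether one exists and how to construct it. Their separators are *$n$-uniform consequences*, that is, strongest consequences of $\varphi$ of modal depth $n$. For fixed $\varphi$, their formulae have size exponential in $n$ over trees, but polynomial in $n$ over words.

This gap has two possible causes. Trees branch, and trees of depth $n$ can have exponentially many points. To tell the causes apart, we allow arbitrary branching and ask:

> How large must a modal separator be if it only has to be correct on trees with at most $N$ points?

Over such trees every fixpoint formula has a modal equivalent. The question is thus the price of eliminating recursion on tree-shaped data of known size.

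**Example 1.** Consider the property "on some finite maximal path from the root, the number of points satisfying $p$ is even". It is expressed by
$$\varphi_{\mathrm{even}}=\mu x.\big(\neg p\wedge(\Box\bot\vee\Diamond x)\big)\vee\Big(p\wedge\Diamond\mu y.\big(p\wedge(\Box\bot\vee\Diamond x)\big)\vee(\neg p\wedge\Diamond y)\Big).$$
Combined with a counter, this property is proposed in [12] as a candidate for lower bounds. Over words of length at most $N$ it has modal definitions of polynomial size: one guesses the parity of each half and verifies both guesses recursively. Over trees this fails, since the two verifications may follow different paths. Unfolding the fixpoints is correct but gives size $2^{\Theta(N)}$.

The right answer lies strictly between the two. Throughout, there is a single modality, size means size of the syntax tree, and logarithms are binary. We prove the following.

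1. Every fixed $\varphi\in\mu\mathsf{ML}$ has a modal equivalent over trees with at most $N$ points of size at most $N^{\frac12\log N+O(\sqrt{\log N})}$ (Theorem 2).
2. The formula $\varphi_{\mathrm{even}}$ requires size $N^{\frac12\log N-\log\log N-3}$ for $N\ge64$ (Theorem 4).
3. The upper bound is not specific to fixpoints. Suppose a Boolean formula separates two bisimulation-invariant properties of trees with at most $N$ points, given in bracket notation. Then so does a modal formula that is larger by at most the factor in item 1 (Theorem 3).
4. Over trees of height at most $h$ and Strahler number at most $s$, where $1\le s\le h$, size $(2h/s)^{O(|\varphi|s)}$ suffices. The formula $\varphi_{\mathrm{even}}$ requires $(2h/s)^{\Omega(s)}$ (Theorem 5 and Proposition 1).

Item 3 yields a size-sensitive relative of van Benthem's theorem: on finite trees, modal formulae of quasi-polynomial size express exactly the bisimulation-invariant properties that have Boolean formulae of quasi-polynomial size. Item 4 connects the two cases of [12], being polynomial in $h$ for constant $s$ and exponential for $s=h$.

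Both the tree shape and the single modality are needed. Without either of them, size $2^{\Omega(N)}$ can be necessary (Section 4.2). Two short proofs are deferred to the appendix.

**Related Work.** Modal definability of fixpoint formulae was shown decidable by Otto [16]. Separators are constructed in [12] and, over models of bounded outdegree, in [13]. For a fixed formula and trees with $N$ points, the construction of [12] gives size $2^{O(N)}$. We know of no earlier subexponential upper bound or superpolynomial lower bound in this setting.

Closest in spirit to item 3 is the work of ten Cate, Kuijer and Wolter [5], who reduce interpolation in tabular modal logics to propositional interpolation. There the frames are fixed, so their size is a constant.

Lower bounds on modal formula size are often proved with games in the style of Adler and Immerman [1, 9, 11]. For a single modality, Berkholz, Kuske and Schwarz [2] show that eliminating bi-implication costs an exponential; see also Pfau [18]. These results place no bound on the number of points of tree models. Like the games, our lower bound follows a pair of models down the syntax tree. Its additional ingredient is that the models branch rarely and at random positions.

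The upper bounds use heavy paths [19], tree contraction [15], polynomial fingerprints as in the superimposed codes of Kautz and Singleton [14], and the halving construction of [12]. Capturing a bisimulation-invariant complexity class through canonical representatives is an idea of Otto [17], and trees can be canonized by small Boolean formulae by a result of Buss [4]. The difficulty here is that a modal formula has no direct way to address an individual child.

Finally, $N^{(1/2+o(1))\log N}$ is also the size of the smallest tree containing all trees with $N$ points [10, 7]. Our proofs do not use this fact.

## 2 Preliminaries

We refer to [20] for background on $\mu\mathsf{ML}$.

**Syntax.** Fix a finite set of propositions containing $p$. Its subsets are called *colors*. Formulae of $\mathsf{ML}$ are built from $\top$, $\bot$ and literals using $\wedge,\vee,\Diamond,\Box$. The logic $\mu\mathsf{ML}$ adds variables and the binders $\mu,\nu$. *Boolean formulae* are formulae without modalities and fixpoints, over any set of variables.

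**Semantics.** A *tree* is a finite rooted unordered tree with colored points. We identify a point with the subtree rooted in it, and count it among its own descendants. The *height* of a tree is the largest distance of a point from the root. We write $\mathbb T_N$ for the class of trees with at most $N$ points, and assume $N\ge2$.

The *Strahler number* of a leaf is $0$. For any other point, let $m$ be the largest Strahler number of a child. The point has Strahler number $m$ if just one child attains $m$, and $m+1$ otherwise. Trees in $\mathbb T_N$ have Strahler number at most $\log N$. We write $\mathbb T_{h,s}$ for the class of trees of height at most $h$ and Strahler number at most $s$.

The *core* of a tree is obtained by keeping, from the root downwards, one child from each bisimilarity class of children. It is bisimilar to the tree and has the same height. Two trees are bisimilar iff their cores are isomorphic. We write $\|v\|$ for the number of points in the core of $v$.

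A *code* of a tree with root color $c$ is a word $\langle_c\,w_1\cdots w_d\,\rangle$, where $w_1,\dots,w_d$ are codes of the children in any order. To serve as input to a Boolean formula, a code of a tree in $\mathbb T_N$ is padded with blanks to $2N$ letters, and each letter is written in binary.

**Size of formulae.** The size $|\psi|$ is the number of nodes in the syntax tree, a literal being one node. Negation is performed by dualization and preserves size.

We use the standard fact that every output bit of the following *list operations* has a Boolean formula of size polynomial in the input length: comparing and subtracting binary numbers, summing a list, sorting a list and removing repetitions, table look-up, and concatenating a list of padded strings. Indeed, they all lie in $\mathsf{TC}^0\subseteq\mathsf{NC}^1$ [6, 21]. The same holds for any fixed number of layers of such operations.

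**Automata.** Let $\varphi\in\mu\mathsf{ML}$ have size $k$. The *type* of a point has two bits for each formula $\theta$ in the Fischer–Ladner closure of $\varphi$: one for "$\theta$ holds" and one for "$\theta$ fails". Types thus have $O(k)$ bits. There is a function $\delta$ such that
$$\mathrm{type}(v)=\delta(c,y),\tag{1}$$
where $c$ is the color of $v$ restricted to the propositions in $\varphi$, and $y$ is the bitwise disjunction of the types of the children. Indeed, $c$ and $y$ determine which literals and which formulae $\Diamond\theta,\Box\theta$ of the closure hold in $v$. The evaluation game may be stopped on reaching one of these.

A pushdown automaton is *input-driven* if the current letter determines whether it pushes, pops, or leaves the stack alone.

**Theorem 1** (Dymond [8]). *The language of every deterministic input-driven pushdown automaton is in $\mathsf{NC}^1$, and hence has Boolean formulae of polynomial size.*

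## 3 Foundations: Computing with Modal Formulae

**Definition 1.** A formula $\psi\in\mathsf{ML}$ *separates* properties $P,P'$ *over a class* $\mathcal C$ if it is true in all members of $\mathcal C$ with property $P$ and false in all those with property $P'$.

If $\varphi,\varphi'$ are mutually exclusive over $\mathcal C$, every modal equivalent of $\varphi$ over $\mathcal C$ separates them. For $\varphi'=\neg\varphi$ there are no other separators. It therefore suffices to study modal equivalents. Over $\mathbb T_N$, those of modal depth at most $N$ are exactly the $N$-uniform consequences of $\varphi$ relative to $\mathbb T_N$ in the sense of [12].

It is convenient to let modal formulae compute strings.

**Definition 2.** Let $\mathcal C$ be a class of trees closed under passing to the subtree at a point. A function from $\mathcal C$ to bit strings of a fixed length has *cost* at most $C$ if each of its bits is defined over $\mathcal C$ by a modal formula of size at most $C$.

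Numbers, lists and special values are represented by padded strings. A function of finite cost takes equal values on bisimilar members of $\mathcal C$. Applying Boolean formulae of size $S$ to functions of cost $C$ gives a function of cost at most $SC$.

A diamond only reveals whether *some* child passes a test. We need to recover from such answers the set of all values at the children. Let $B,L\ge1$, and let $F$ be a field of characteristic $2$ with $(B+1)^2L\le|F|<2(B+1)^2L$. The *fingerprint* of $w\in\{0,1\}^L$ under the *seed* $t\in F$ is
$$f_t(w)=\sum_{i<L}w_it^i .$$
Each bit of $f_t(w)$ is a parity of bits of $w$, so it has a Boolean formula of size $O(L^2)$. Two distinct strings have equal fingerprints under fewer than $L$ seeds. Consequently,
$$\text{on every set of at most $B+1$ strings, some $f_t$ is injective.}\tag{2}$$
The next lemma follows from this and is proved in Appendix A.

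**Lemma 1.** *For all $B,L\ge1$ there are Boolean formulae $\beta_1,\dots,\beta_m$ in $L$ variables, called tests, and a tuple of Boolean formulae, called the decoder, with the following property. For every $X\subseteq\{0,1\}^L$, given the $m$ bits "some $w\in X$ satisfies $\beta_i$", the decoder returns the sorted list of $X$ if $|X|\le B$, and "overflow" otherwise. The number and size of all these formulae are polynomial in $B$ and $L$.*

We refer to this as *collecting $X$ with bound $B$*.

**Lemma 2.** *Let a predicate $P$ and a function $g$ with $L$-bit values have cost at most $C$ over $\mathcal C\subseteq\mathbb T_N$.*

*(i) Collecting $\{g(u)\mid u\text{ is a child satisfying }P\}$ with bound $B$ has cost $\mathrm{poly}(B,L)\cdot C$.*

*(ii) The sorted list of $\{(j,g(u))\mid u\text{ is a descendant at distance }j\text{ satisfying }P\}$ has cost $\mathrm{poly}(N,L)\cdot C$.*

*Proof.* In (i), answer a test $\beta$ by $\Diamond(P\wedge\beta(g))$. In (ii), use the bound $N$ and answer $\beta$ by $\bigvee_{j<N}\Diamond^j(P\wedge\beta(j,g))$. ∎

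## 4 Optimal Separators: Trees with $N$ Points

We first construct quasi-polynomial separators and then prove a lower bound with the same leading term in the exponent.

### 4.1 Construction

**Theorem 2.** *For every $\varphi\in\mu\mathsf{ML}$ there is a constant $c$ such that, for all $N\ge 2$, the formula $\varphi$ is equivalent over $\mathbb T_N$ to a modal formula of size at most $N^{\frac12\log N+c\sqrt{\log N}}$.*

This is a special case of the following transfer theorem.

**Theorem 3.** *Let $P,P'$ be bisimulation-invariant properties of trees. Suppose that a Boolean formula of size $S$ accepts all codes of trees in $\mathbb T_N$ with property $P$ and rejects all codes of those with property $P'$. Then $P,P'$ have a modal separator over $\mathbb T_N$ of size at most*
$$S\cdot N^{\frac12\log N+O(\sqrt{\log N})},$$
*where the hidden constant depends only on the set of propositions.*

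To derive Theorem 2, consider the following input-driven automaton. Its state is a bit string $y$, initially zero. On $\langle_c$ it pushes $(c,y)$ and resets $y$ to zero. On $\rangle$ it pops a pair $(c,y')$ and replaces $y$ by $y'\vee\delta(c,y)$. It ignores blanks. By (1), after reading a code its state is the type of the root. Theorem 1 therefore lets us apply Theorem 3 to $\varphi,\neg\varphi$ with $S$ polynomial in $N$.

For Theorem 3 we let modal formulae write down a code of the core. Put
$$r=\lceil\sqrt{\log N}\,\rceil\quad\text{and}\quad K=2^r,\qquad\text{so that}\qquad N\le K^r\le N^4\quad\text{and}\quad\log N\le2K.$$
An *$M$-coding* is a function on $\mathbb T_N$ that returns a code of the core of $v$, padded to $2N$ letters, if $\|v\|\le M$, and the value "big" otherwise.

**Lemma 3.** *Let $M=K^e$ with $0\le e<r$. If there is an $M$-coding of cost $C$, then there is a $KM$-coding of cost $(KM)^{r+1}\cdot N^{O(1)}\cdot C$.*

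Let us see why this suffices. There is a $1$-coding of constant cost, since $\|v\|=1$ means that $v$ is a leaf. After $r$ applications of the lemma we have a function that returns a code of the core on all of $\mathbb T_N$. Its cost is at most
$$N^{O(r)}\prod_{e=1}^rK^{e(r+1)}=2^{\frac12r^2(r+1)^2+O(r^3)}=N^{\frac12\log N+O(\sqrt{\log N})}.$$
Substitute its bits into the given Boolean formula. The core belongs to $\mathbb T_N$ and is bisimilar to the tree, so the result is a separator. This proves Theorem 3.

The idea behind Lemma 3 is as follows. Handling full codes costs a factor $N^{O(1)}$, which we can afford $r$ times, but not once for every doubling of the size. In between, we work with short abbreviations of codes. For these, a doubling costs little more than the height of the tree.

*Proof of Lemma 3.* Let $n=KM$, so $n\le N^4$. Call a point $u$ *small* if $\|u\|\le M$ and *big* otherwise. Ancestors of big points are big.

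**Step 1: profiles.** For a big point $u$ of color $c$ we define three objects.

- The *label* $\mathrm{lab}(u)$ is $\langle_c$ followed by the values of the $M$-coding at the small children, sorted and without repetitions. It contains exactly one code for each bisimilarity class of small children.
- The *profile* of $u$ is the set of pairs $(j,\mathrm{lab}(z))$, where $z$ is a big descendant of $u$ at distance $j$.
- The *table* of $u$ is the set of profiles of its big descendants.

A small point has the empty table. By Lemma 2, all these objects have cost $N^{O(1)}C$. We write profiles as sorted lists, padded to a common length $L=N^{O(1)}$.

Take fingerprints with the parameters $B=N$ and $L$. There are $N^{O(1)}$ seeds, and a fingerprint has $O(\log N)$ bits. A seed $t$ is *good* for $v$ if $f_t$ is injective on the table of $v$. By (2), every point has a good seed. A seed good for $v$ is good for all descendants of $v$.

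Write $f_t(u)$ for the fingerprint of the profile of $u$. Fix $C_0=N^{O(1)}C$, with $C_0\ge n$, that bounds the cost of being big and the cost of $u\mapsto f_t(u)$ for every $t$.

**Step 2: sketches.** Fix a seed $t$. In this step we work over the class $\mathcal C_t$ of those trees in $\mathbb T_N$ that have height less than $n$ and for which $t$ is good. This class is closed under subtrees.

For big $v$, let $\lambda(v)$ be the number of big points without big children in the core of $v$. These points are the roots of disjoint subtrees of the core, each with more than $M$ points. Hence
$$\lambda(v)\cdot M<\|v\|.\tag{3}$$

We abbreviate codes using symbols $[f,\ell]$ and $[\ell]$, where $f$ is a fingerprint and $1\le\ell\le n$. They are *expanded* as follows.

- For $[f,\ell]$, look up the profile with fingerprint $f$ in the table. Concatenate the labels $w$ of its entries $(j,w)$ with $j<\ell$, in order of increasing $j$.
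- For $[\ell]$, write $\ell$ closing brackets.

A *sketch* of a big point $v$ is a word of at most $5\lambda(v)-3$ symbols that mentions only fingerprints from the table of $v$ and expands to a code of the core of $v$. As $t$ is good, the expansion is the same if we use the table of an ancestor. In particular, two points of one tree that share a sketch are bisimilar.

**Claim.** *For $-1\le i\le r$ there is a function $D_i$ on $\mathcal C_t$ of cost $(nK^{O(1)})^{i+1}C_0$ that returns $\lambda(v)$ and a sketch of $v$ if $v$ is big and $\lambda(v)\le2^i$, and returns "undefined" otherwise.*

Note that these values have only $O(K\log N)=K^{O(1)}$ bits.

We argue by induction. The function $D_{-1}$ is constantly "undefined". Let $i\ge0$, and let $C'\ge C_0$ be the cost bound for $D_{i-1}$. Call a big point $u$ *light* if $\lambda(u)\le2^{i-1}$ and *heavy* otherwise. Both predicates have cost $O(C')$, and ancestors of heavy points are heavy.

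The *record* of a heavy point $u$ consists of:

- the fingerprint $f_t(u)$;
- the result $Y(u)$ of collecting, with bound $K$, the values of $D_{i-1}$ at the light children;
- a bit saying whether $u$ has a heavy child.

Records have $K^{O(1)}$ bits and, by Lemma 2(i), cost $K^{O(1)}C'$. Unless it overflows, $Y(u)$ has exactly one entry for each bisimilarity class of light children.

If $v$ is not heavy, put $D_i(v)=D_{i-1}(v)$. Assume now that $v$ is heavy. Call $v$ *uniform* if any two heavy descendants at the same distance have the same record. With $\alpha$ ranging over the formulae for the bits of a record, this is expressed by
$$\bigwedge_{j<n}\ \bigwedge_\alpha\ \neg\big(\Diamond^j(\mathrm{heavy}\wedge\alpha)\wedge\Diamond^j(\mathrm{heavy}\wedge\neg\alpha)\big).\tag{4}$$
Since $C'\ge n$, this formula has size $nK^{O(1)}C'$.

For uniform $v$, let $m$ be the largest distance of a heavy descendant. Let $a_j$ be the common record at distance $j$ if $j\le m$, and the zero string if $j>m$. The bits of $a_j$ are defined by $\Diamond^j(\mathrm{heavy}\wedge\alpha)$, and the condition $j\le m$ by $\Diamond^j\mathrm{heavy}$. Call $j\le m$ a *junction* if $j=m$, or if the list in $a_j$ is nonempty or overflows. We collect, with bound $K$, the set
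$$J=\{(j,a_j,a_{j+1})\mid j\text{ is a junction}\}.$$
Each test of Lemma 1 is answered by a disjunction over $j<n$ of formulae of size $K^{O(1)}C'$. So collecting $J$ has cost $nK^{O(1)}C'$.

Call $v$ *regular* if it is uniform and neither $J$ nor the list in any $a_j$ overflows. Regularity can be read off from (4) and the result of collecting $J$.

Suppose that the heavy points in the core of $v$ form a path $z_0,\dots,z_m$. Let $y_1,\dots,y_d$ be all the light children of these points in the core. Then
$$\lambda(v)=\varepsilon+\lambda(y_1)+\dots+\lambda(y_d),\tag{5}$$
where $\varepsilon=1$ if $z_m$ has no big child and $\varepsilon=0$ otherwise. Moreover, there are at most $d+\varepsilon$ junctions. We make two observations.

*(a) If $\lambda(v)\le2^i$, then $v$ is regular.* Two distinct heavy points at the same depth of the core would give $\lambda(v)>2^i$. So the heavy points of the core form a path. Every heavy descendant at distance $j$ is then bisimilar to $z_j$, and hence $v$ is uniform. By (5) we have $d+\varepsilon\le\lambda(v)\le K$, so nothing overflows.

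*(b) If $v$ is regular, then the heavy points of its core form a path.* We show by downward induction on $j$ that any two heavy descendants at distance $j$ are bisimilar. They have the same fingerprint, hence the same profile, hence the same label. So they agree on the color and on the classes of small children. They have the same list $Y$, so they agree on the classes of light children. Finally, both or neither have heavy children, and these are all bisimilar by induction. It follows that no point of the core has two heavy children.

If $v$ is not regular, let $D_i(v)$ be undefined; this is correct by (a). Otherwise (b) applies, and we compute $\lambda(v)$ from $J$ using (5). If $\lambda(v)>2^i$, again let $D_i(v)$ be undefined. In the remaining case, let $j_1<\dots<j_g=m$ be the junctions and put $j_0=-1$. We return $\lambda(v)$ and the word
$$[f_t(z_{j_0+1}),\,j_1-j_0]\ W_1\ \cdots\ [f_t(z_{j_{g-1}+1}),\,j_g-j_{g-1}]\ W_g\ [m+1],\tag{6}$$
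where $W_l$ is the concatenation of the sketches in $Y(z_{j_l})$. All this is obtained from $a_0$ and $J$ by list operations on $K^{O(1)}$ bits. So $D_i$ has cost $nK^{O(1)}C'$.

It remains to check that (6) is a sketch. Heavy points strictly between two consecutive junctions, or before the first one, have no light children. Therefore, for $x<j_l-j_{l-1}$, every big descendant of $z_{j_{l-1}+1}$ at distance $x$ is bisimilar to $z_{j_{l-1}+1+x}$. The symbol preceding $W_l$ thus expands to $\mathrm{lab}(z_{j_{l-1}+1})\cdots\mathrm{lab}(z_{j_l})$.

The expansion of (6) hence lists, for each $z_j$ in turn, its opening bracket and the codes of its small and light children in the core. It then closes $m+1$ brackets. This is a code of the core in which the heavy child always comes last.

By (5), the length of (6) is at most
$$(d+\varepsilon)+1+\sum_{l=1}^d\big(5\lambda(y_l)-3\big)=5\lambda(v)+1-2d-4\varepsilon .$$
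If $\varepsilon=0$, then the heavy point $z_m$ has big children and all of them are light, which forces $d\ge2$. In both cases the length is at most $5\lambda(v)-3$. This proves the Claim.

**Step 3: expansion.** We now define the $KM$-coding. On small points it agrees with the $M$-coding. If $v$ satisfies $\Diamond^n\top$, then $\|v\|>n$ and we return "big".

Otherwise we compute from the table of $v$ its least good seed $t$, so that $v\in\mathcal C_t$. We include the formulae for $D_r$ for every seed and select the output belonging to $t$. If it is "undefined", then $\lambda(v)>K$, so $\|v\|>KM$ by (3), and we return "big". If not, we expand the sketch using the table. We return the resulting code if it has at most $2KM$ letters, and "big" otherwise.

Selection and expansion need Boolean formulae of size $N^{O(1)}$. Since $K^r\le N^4$, the total cost is
$$N^{O(1)}\,(nK^{O(1)})^{r+1}\,C_0=n^{r+1}N^{O(1)}C.\qquad∎$$

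Theorem 3 has an easy converse up to quasi-polynomial bounds, proved in Appendix B. Together they give a characterization.

**Corollary 1.** *A bisimulation-invariant property of finite trees has modal definitions over $\mathbb T_N$ of size $2^{(\log N)^{O(1)}}$ iff it is decided on codes of trees in $\mathbb T_N$ by Boolean formulae of size $2^{(\log N)^{O(1)}}$.*

### 4.2 Lower bounds

Call a tree *even* if every maximal path contains an even number of points satisfying $p$, and *odd* if every maximal path contains an odd number. Even trees satisfy $\varphi_{\mathrm{even}}$ and odd trees do not.

**Theorem 4.** *Let $N\ge64$. Every modal formula separating even from odd trees over $\mathbb T_N$, and in particular every modal equivalent of $\varphi_{\mathrm{even}}$ over $\mathbb T_N$, has size at least*
$$N^{\frac12\log N-\log\log N-3}.$$

So the constant $\frac12$ cannot be improved in Theorem 2, and hence not in Theorem 3 either. We derive Theorem 4 from the following lemma.

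**Lemma 4.** *Let $s,m_1,\dots,m_s\ge1$ and $H=1+\sum_im_i$. Suppose that $\psi\in\mathsf{ML}$ separates even from odd trees over the class of trees of height $H$ and Strahler number $s$ with at most $1+2^s+\sum_i2^im_i$ points. Then $|\psi|\ge\prod_i(m_i/2)$.*

For the theorem, take $s=\lfloor\log N-\log\log N\rfloor-1$ and $m_i=2^{s-i+1}$. The trees in the lemma then have at most $(s+1)2^{s+1}\le N$ points. Therefore
$$\log|\psi|\ge\tfrac12s(s-1)\ge\tfrac12(\log N-\log\log N-3)^2\ge\log N\cdot\big(\tfrac12\log N-\log\log N-3\big).$$

*Proof of Lemma 4.* We build pairs $(T^0,T^1)$ of trees of the same shape, with $T^0$ even and $T^1$ odd. For each $h\le H$ we choose a set $U_h$ of one or two such pairs of height $h$. The set $U_0$ contains only the pair consisting of a leaf without $p$ and a leaf with $p$. Propositions other than $p$ are false everywhere.

Given $U_{h-1}$ and $c\in\{0,1\}$, define the pair $X_{h,c}=(X_{h,c}^0,X_{h,c}^1)$ as follows. The root of $X^b_{h,c}$ satisfies $p$ iff $c=1$. Its children are the trees $T^{b\oplus c}$ for $(T^0,T^1)\in U_{h-1}$. We let $U_h$ contain one or both of $X_{h,0},X_{h,1}$. If it contains both, we call $h$ a *fork*.

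The choices are random. Divide $\{1,\dots,H-1\}$ into intervals $I_1,\dots,I_s$ with $|I_i|=m_i$, numbered from the highest to the lowest. In each interval choose one fork uniformly. At every other height of the interval choose one of the two pairs uniformly. All choices are independent. Finally, let $U_H=\{X_{H,0}\}$.

Both trees of $X_{H,0}$ have Strahler number $s$ and $2^s$ leaves. They have at most $2^i$ points of each height in $I_i$. So $\psi$ is true in the first and false in the second.

Say that a formula *splits* a pair $(T^0,T^1)$ *with sign $b$* if it is true in $T^b$ and false in $T^{1-b}$. Let $O$ be the set of occurrences of literals in $\psi$ that lie below exactly $H$ modal operators. For $o\in O$, consider the path from the root of the syntax tree to $o$. Its *$h$-segment* consists of the nodes with exactly $H-h$ modal operators strictly above them. For $h\ge1$, the lowest node of this segment is a modal operator, and all others are conjunctions or disjunctions.

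We say that $o$ *passes* a pair of height $h$ if all subformulae on its $h$-segment split that pair. It *survives* $h$ if it passes some pair in $U_h$.

*(a) For every outcome, some $o\in O$ survives all heights.* We descend from $\psi$, which splits $X_{H,0}$. If a conjunction or disjunction splits a pair, so does one of its arguments. At height $h\ge1$ the two roots have the same color, so the descent reaches a formula $\Diamond\theta$ or $\Box\theta$. Then $\theta$ splits a pair in $U_{h-1}$, and we continue with that pair. At height $0$ no formula starting with a modal operator splits the pair, so the descent ends in a literal.

*(b) If $h$ is a fork and $o$ passes both $X_{h,0}$ and $X_{h,1}$, then $o$ does not survive $h+1$.* The trees $X^b_{h,0}$ and $X^{1-b}_{h,1}$ have the same children. So the modal formula at the bottom of the $h$-segment splits the two pairs with opposite signs. If a conjunction or disjunction and one of its arguments both split a pair, they do so with the same sign. Hence the top formula $\theta$ of the segment also splits the two pairs with opposite signs. In each of the four trees $X^b_{h+1,c}$, exactly one of the two children therefore satisfies $\theta$. So neither $\Diamond\theta$ nor $\Box\theta$ splits a pair in $U_{h+1}$.

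*(c) Each $o\in O$ survives all heights with probability at most $\prod_i(2/m_i)$.* Let $G_i$ be the event that $o$ survives all heights of $I_i$ below its fork and passes exactly one of the two pairs at the fork. By (b), surviving all heights implies every $G_i$. The event $G_i$ depends only on the choices in $I_i$ and in lower intervals. It thus suffices to fix the choices in the lower intervals and show that $G_i$ has probability at most $2/m_i$.

Draw first a uniform bit $c_h$ for every $h\in I_i$, and consider the *trial run* in which $U_h=\{X_{h,c_h}\}$ throughout $I_i$. Then draw the fork independently, and use the bits $c_h$ at the other heights. The actual construction agrees with the trial run below the fork, and so has the same two candidate pairs at the fork.

Call $h\in I_i$ *critical* if, in the trial run, $o$ survives all lower heights of $I_i$ and passes exactly one of $X_{h,0},X_{h,1}$. Then $G_i$ holds iff the fork is critical.

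Whether $h$ is critical depends only on the bits below $h$. If it is, then with probability $\frac12$ the bit $c_h$ selects the pair that $o$ does not pass, and no greater height is critical. The expected number of critical heights is thus at most $1+\frac12+\frac14+\dots=2$. The fork is uniform and independent of the bits, so it is critical with probability at most $2/m_i$.

By (a), (c) and the union bound, $1\le|O|\prod_i(2/m_i)$. ∎

We close the section by showing that both restrictions in Theorem 2 are needed.

*Acyclic models.* The trees in the last proof have at most four distinct subtrees of each height. They are therefore bisimilar to acyclic models with at most $4(H+1)$ points. Taking all $m_i=4$ shows that $\varphi_{\mathrm{even}}$ requires size $2^{\Omega(N)}$ over acyclic models with at most $N$ points.

*Two modalities.* Here the argument of [9, 12] applies. For each sequence of $N-1$ actions, take the path carrying this sequence, once with $p$ nowhere and once with $p$ in the last point only. A formula distinguishing the two contains a literal whose enclosing modal operators spell that sequence. So "$p$ is reachable" requires size $2^{N-1}$.

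## 5 Optimal Separators: Between Words and Trees

Words are the trees of Strahler number $0$, and every tree of height $h$ has Strahler number at most $h$. This parameter thus leads from one case of [12] to the other. In this section the number of points is unrestricted, and the dependence on $\varphi$ is explicit.

**Theorem 5.** *For $1\le s\le h$, every $\varphi\in\mu\mathsf{ML}$ of size $k$ is equivalent over $\mathbb T_{h,s}$ to a modal formula of size $(2h/s)^{O(ks)}$.*

In particular, size $2^{O(k\log^2N)}$ suffices over $\mathbb T_N$. Thus separators have singly exponential size as long as the trees have at most exponentially many points.

For $h\ge0$ and $s\ge-1$, an *$(h,s)$-evaluator* is a function on trees of height at most $h$ that returns either the type of the root or "unknown". It must return the type whenever the Strahler number is at most $s$. Let $C(h,s)$ be the least cost of such a function. Then $C(h,-1)=1$, and $C(0,s)\le2^{O(k)}$ by (1).

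**Lemma 5.** *There is an absolute constant $c$ such that for all $h\ge1$ and $s\ge0$,*
$$C(h,s)\le\sum_{j=1}^h(j+1)^{ck}\,C(h-j,s-1).$$

To obtain Theorem 5, unfold the recurrence. This bounds $C(h,s)$ by $2^{O(k)}$ times the sum of $\prod_i(j_i+1)^{ck}$ over all tuples $(j_0,\dots,j_s)$ of nonnegative integers with sum at most $h$. Put $x=1+h/(s+1)$. There are $\binom{h+s+1}{s+1}\le(3x)^{s+1}$ such tuples. By the inequality of arithmetic and geometric means, each product is at most $x^{ck(s+1)}$. For $1\le s\le h$ we have $\max(2,x)\le2h/s$, and so $C(h,s)\le(2h/s)^{O(ks)}$. One bit of the type is the truth value of $\varphi$.

*Proof of Lemma 5.* Fix evaluators of least cost for $s-1$. Call a point at depth $j\ge1$ *settled* if the $(h-j,s-1)$-evaluator returns its type. All other points, including the root, are *open*.

The *record* of an open point is the triple $(c,y,b)$. Here $c$ is its color restricted to the propositions of $\varphi$, the string $y$ is the bitwise disjunction of the types of its settled children, and $b$ says whether it has an open child. Records have $O(k)$ bits.

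As in (4), we test whether open points at equal depth have equal records, and return "unknown" if not. The test succeeds when the Strahler number is at most $s$. Indeed, an open point other than the root has Strahler number at least $s$. Two of them at the same depth would give their lowest common ancestor Strahler number at least $s+1$.

If the test succeeds, let $a_j=(c_j,y_j,b_j)$ be the record at depth $j$, or zero if that depth has no open point. Put $q_{h+1}=0$ and
$$q_j=\begin{cases}\delta(c_j,\,y_j\vee q_{j+1})&\text{if }b_j=1,\\ \delta(c_j,\,y_j)&\text{otherwise,}\end{cases}$$
with $\delta$ extended arbitrarily to all bit strings of the right length. By (1) and downward induction, every open point at depth $j$ has type $q_j$. We return $q_0$.

The value $q_0$ is computed by a word automaton that reads $a_h,\dots,a_0$ and has a set $Q$ of $2^{O(k)}$ states. For an interval $I$ of depths, let $\chi_{I,q,q'}$ be a Boolean formula saying that the records in $I$ take this automaton from $q'$ to $q$. For a single depth, size $2^{O(k)}$ suffices. If $I$ is divided into a shallower part $I'$ and a deeper part $I''$, we can take
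$$\chi_{I,q,q'}=\bigvee_{q''\in Q}\chi_{I',q,q''}\wedge\chi_{I'',q'',q'}.\tag{7}$$
Repeated halving gives size $2^{O(k(e+1))}$ for $|I|\le2^e$.

We do not halve the whole of $\{0,\dots,h\}$, because the shallow records are the most expensive. Instead we cut it into the intervals $I_e=\{j\le h\mid2^e\le j+1<2^{e+1}\}$. We use (7) to split off first $I_0$, then $I_1$, and so on, and we halve only within each $I_e$. At most $|Q|^{e+1}$ formulae for $I_e$ then occur. So $I_e$ contributes $2^{O(k(e+1))}$ nodes to the formula for a bit of $q_0$. This is at most $(j+2)^{O(k)}$ for every $j\in I_e$.

Finally, each bit of $a_j$ is defined by a formula $\Diamond^j(\mathrm{open}\wedge\alpha)$ of size
$$O\big(j+C(h-j,s-1)+C(h-j-1,s-1)\big).$$
The first cost term is absent for $j=0$, and the second for $j=h$. The initial test uses $O(k)$ formulae of this size for each $j$. Summing over $j$ gives the recurrence. ∎

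For a fixed formula, Theorem 5 is optimal up to the constant in the exponent.

**Proposition 1.** *For $1\le s\le h$, every modal equivalent of $\varphi_{\mathrm{even}}$ over $\mathbb T_{h,s}$ has size $(2h/s)^{\Omega(s)}$.*

*Proof.* If $h\ge16s$, apply Lemma 4 with all $m_i=\lfloor(h-1)/s\rfloor\ge h/(2s)$. This gives size at least $(h/(4s))^s\ge(2h/s)^{2s/5}$.

If $16\le h<16s$, apply the first case with $\lfloor h/16\rfloor$ in place of $s$. This gives size at least $2^{h/16}$, whereas $(2h/s)^s\le32^h$.

If $h<16$, then $(2h/s)^s$ is bounded, and it suffices to note that no formula of size $1$ works. ∎

## 6 Conclusion and Open Problems

With one modality, eliminating the fixpoints from a fixed formula over trees with $N$ points costs $N^{(1/2+o(1))\log N}$ in the worst case. Branching alone therefore destroys the polynomial bound known for words, but only by a quasi-polynomial amount. The exponential cost in the depth arises only on trees with superpolynomially many points.

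Several questions remain. The second term in the exponent lies between $-\log\log N-3$ and $O(\sqrt{\log N})$, and we do not know its order. Our lower bound uses the monotonicity of $\wedge$ and $\vee$, and it does not cover formulae with bi-implication as a primitive. We do not know whether polynomial size suffices for those. Over models with $N$ points that may contain cycles, we do not know whether size $2^{O(N)}$ suffices for every fixed formula. Finally, it would be interesting to decide whether a given fixpoint formula has modal equivalents of polynomial size over $\mathbb T_N$.

## A Recovering a Set from Existential Tests

We prove Lemma 1. For $t,a\in F$, $i<L$ and $b\in\{0,1\}$, let the test $\beta_{t,a,i,b}(w)$ say that $f_t(w)=a$ and $w_i=b$. There are $2L|F|^2$ tests, each of size $O(L^2\log|F|)$.

Let $X_{t,a}=\{w\in X\mid f_t(w)=a\}$. The answers show whether $X_{t,a}$ is nonempty. A nonempty $X_{t,a}$ is a singleton iff there is no $i$ for which both $\beta_{t,a,i,0}$ and $\beta_{t,a,i,1}$ are answered positively. In that case the answers to the tests $\beta_{t,a,i,1}$ spell its element.

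By (2), we have $|X|>B$ iff for some $t$ more than $B$ of the sets $X_{t,a}$ are nonempty. The decoder checks this by counting and, if so, returns "overflow". Otherwise, again by (2), every element of $X$ occurs in some singleton $X_{t,a}$. The decoder lists the elements of all these singletons, sorts them and removes repetitions. These are list operations on polynomially many bits. ∎

## B From Modal to Boolean Formulae

We prove Corollary 1. The implication from right to left is Theorem 3.

For the converse, a modal formula of size $S$ can be evaluated on a code of a tree in $\mathbb T_N$ in space $O(\log(S+N))$. The evaluation is depth-first. It stores one node of the formula, one point of the tree, the direction of travel and the last truth value. No stack is needed, because nodes and points have unique parents, and parents and next siblings can be found by counting brackets.

A language decidable in logarithmic space has circuits of bounded fan-in and depth $O(\log^2\ell)$ on inputs of length $\ell$ [3]. It hence has Boolean formulae of size $2^{O(\log^2\ell)}$. Fixing the part of the input that describes the modal formula leaves a Boolean formula of size $2^{O(\log^2(S+N))}$. This is quasi-polynomial in $N$ whenever $S$ is. ∎
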